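# Better-Reply Dynamics with Many Lengths of Recall

Claude

*Autonomous unpublished manuscript*

An agent who better-replies to the last $m$ periods can be kept in constant regret by Nature, however large $m$ is. We ask how many lengths of recall Nature can defeat at once. Let $k$ agents with the same payoffs use regret matching and face the same states, each remembering at least twice as much as the previous one. Whatever Nature does, the sum of their average regrets is $O(\log k)$. If the recall lengths are widely separated, the worst-case sum is of constant order; with different payoff functions and two states, it is of order exactly $k^{1/3}$. We also show that the average regret of regret matching vanishes in every stationary environment as recall grows. In contrast, a single rule of Nature that remembers one period defeats any lone better-replying agent with long recall.

*Key words:* better-reply dynamics; bounded recall; regret matching; heterogeneous agents; time scales

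## 1. Introduction

An agent repeatedly chooses an action, Nature chooses a state, and the two choices determine the agent's payoff. The agent remembers the last $m$ periods. His regret for an action is the amount by which that action would have raised his average payoff over those periods. He follows a *better-reply rule* if, whenever he regrets some action, he plays only actions that he regrets. With unlimited memory, simple rules of this kind eliminate regret (Hart and Mas-Colell [4, 5]). Zapechelnyuk [11] showed that with bounded memory none of them does.

In his counterexample Nature has the same length of recall as the agent, and the play runs through a cycle of about $2m$ periods. The failure thus resembles a resonance. This suggests a question that seems not to have been asked: *how many lengths of recall can one Nature defeat at the same time?* The question arises whenever agents with different memories watch the same market, and also when one agent picks a window length for an environment that ignores him.

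One might expect Nature to defeat everyone by superimposing cycles of many lengths. She cannot, even if she knows all the rules and sees all past actions. For regret matching and a class of similar rules we prove the following.

*If $k$ agents have common payoffs and widely separated recall lengths, their total regret is bounded by a constant independent of $k$.*

Up to a constant factor, then, Nature can do no better than to attack the agents one at a time. If consecutive recall lengths merely double, we lose a factor of $\log k$. Common payoffs matter: when the agents' payoffs differ and there are two states, Nature can inflict total regret of order $k^{1/3}$, and no more.

The idea is as follows. The cumulative payoffs of the actions trace a curve, and a polygon inscribed in this curve shortens as its mesh grows. We charge the regret of an agent with recall $m$ to the length lost at meshes near $m$. Different agents are charged at different meshes, and the total length is bounded.

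The difficulty lies in justifying this charge. A better-reply rule is discontinuous at zero regret, so even very fast fluctuations of the states can bring the agent windfalls, and a forgotten windfall turns into regret. We show that windfalls can be passed from one memory window to the next but can grow only slowly. We then show that, apart from windfalls, the agent discards inferior actions one at a time, starting with the worst.

## 2. Preliminaries

Let $A$ be a set of $d\ge2$ actions, $\Omega$ a finite set of states, and $u\colon A\times\Omega\to[0,1]$ the payoff function. Play takes place in periods $t=1,2,\dots$, possibly after an initial history that occupies periods $t\le0$. For an agent with recall $m$, put

$$X_t(a)=\frac1m\sum_{s=t-m+1}^{t}\big(u(a,\omega_s)-u(a_s,\omega_s)\big),\qquad R_t(a)=[X_t(a)]^+ .$$

If fewer than $m$ periods have passed, the average is over all of them. The agent's mixed action in period $t$ is $p_t$. His rule is a *better-reply rule* if $R_t\ne0$ and $R_t(a)=0$ imply $p_{t+1}(a)=0$.

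**Definition 2.1.** A rule is *regular*, with constant $c\in(0,1]$, if $p_{t+1}=\sigma(R_t)$, where $\sigma(0)$ is any fixed mixed action and, for all nonzero $x,x'\in[0,1]^A$:

- (R1) $\sigma(x)$ gives probability zero to every $a$ with $x(a)=0$;
- (R2) $\sigma(x)$ gives probability at least $c$ to some maximizer of $x$;
- (R3) $\|\sigma(x)-\sigma(x')\|_1\le \|x-x'\|_\infty/(c\|x\|_\infty)$.

*Regret matching*, $\sigma(x)=x/\|x\|_1$, is regular with $c=1/(2d)$. It is derived in [4] from Blackwell [1] and is called the Blackwell strategy in [11]. The $l_p$-norm rules of [5] with $2\le p<\infty$ are also regular.

**Definition 2.2.** The agent's *average regret* up to period $T$ is

$$\rho_T=\mathbb E\Big[\frac1T\sum_{t=1}^T\max_{a}R_t(a)\Big].$$

Summing $X_t(a)$ over $t$ shows that his expected ordinary regret per period, against the best fixed action for periods $1,\dots,T$, is at most $\rho_T+2m/T$.

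When there are $k$ agents, agent $j$ has his own rule, recall $m_j$ and average regret $\rho^j_T$. In each period Nature chooses one state for all of them, simultaneously with their actions. Her rule may be random and may depend on the entire past. She is *blind* if the sequence of states is drawn without regard to the actions. For $\Lambda\ge2$, the recall lengths are *$\Lambda$-separated* if $m_{j+1}\ge\Lambda m_j$ for all $j$.

Throughout, $C$ denotes constants that depend only on $d$ and $c$.

## 3. One agent and prior results

Zapechelnyuk [11] proved two results. First, fictitious play with recall $m$ becomes consistent with every i.i.d. environment as $m\to\infty$. Second, there is a game in which, for arbitrarily large $m$, every better-reply rule can be held to regret at least $1/32$ with probability at least $1/32$. The second result uses a suitable initial history and a Nature with recall $m$.

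Schneider and Vodrahalli [10] proved a similar negative result for mean-based algorithms run on a window, again with an environment built for the given window. Lehrer and Solan [6] obtained small regret under bounded recall by restarting periodically. Schneider and Vodrahalli obtained it by averaging a no-regret algorithm over all window lengths. Their guarantee concerns a signed average, in which good windows may offset bad ones, so it does not bound the number of bad windows (see §7).

That a bounded sequence is nearly steady at most time scales is the basis of selective prediction (Drucker [3], Qiao and Valiant [8]). Qiao and Valiant [9] telescope the payoffs of the best actions in blocks across scales, and we borrow this device. The learner to which they apply it is designed for the purpose: it starts afresh at a random scale, and its own past actions play no role. Our agents never restart, and their past actions determine what they may play next. The step that handles this is Lemma 4.1.

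## 4. Many agents and common payoffs

**Theorem 4.1.** *Let $k$ agents with the same payoff function use regular rules with constant $c$ and $\Lambda$-separated recall lengths. For every rule of Nature, every initial history and every $T\ge m_k$,*

$$\sum_{j=1}^k\rho_T^j\le C\Big(1+\frac{\log k}{\log\Lambda}\Big).$$

Identify period $t$ with the real interval $(t-1,t]$. For an interval $I\subset(0,T]$, let $u(I)=\int_I u(\cdot,\omega_{\lceil t\rceil})\,dt\in\mathbb R^A$. For real $\ell>0$, let $\mathcal P_\ell$ be the partition of $(0,T]$ at the multiples of $\ell$. Define

$$\psi(z)=\sum_{\{a,b\}\subset A}|z(a)-z(b)|,\qquad \Psi(\ell)=\frac1T\sum_{I\in\mathcal P_\ell}\psi(u(I))\in[0,d^2].$$

Since $\psi$ is a seminorm, refining a partition cannot decrease the sum. The common refinement of $\mathcal P_\ell$ and $\mathcal P_{\ell'}$ splits at most $T/\ell'$ pieces of $\mathcal P_\ell$, and the parts of each contribute at most $d^2\ell$. Hence

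$$\Psi(\ell')\le\Psi(\ell)+d^2\ell/\ell' .\tag{1}$$

**Lemma 4.1.** *Let $N\ge3$ be an integer and $N^5\le m\le T/N^2$. For a regular rule with recall $m$, against any Nature and after any initial history,*

$$\rho_T\le C\Big(\mathbb E\big[\Psi(m/N^3)-\Psi(Nm)\big]+\frac1N\Big).$$

The lemma is proved in Appendix A.1.

*Proof of Theorem 4.1.* Let $N=k+2$ and $s=\lceil 5\log N/\log\Lambda\rceil$. Divide the agents into classes according to $j \bmod s$. Within a class, consecutive recall lengths have ratio at least $N^5$. The first and last members contribute at most $2$ to the total regret, and Lemma 4.1 applies to all other members.

For consecutive lengths $m<m'$ in a class, (1) gives $\Psi(m'/N^3)\le\Psi(Nm)+d^2/N$. So the differences in Lemma 4.1 telescope, and on every path their sum is at most $d^2+kd^2/N\le2d^2$. Each class therefore has total regret at most $C$. Finally, $s\le C(1+\log k/\log\Lambda)$. □

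For $\Lambda\ge k$, the mean regret of the agents is $O(1/k)$. This order is optimal. Let $\Gamma$ be the problem with $A=\{0,1\}$ and $\Omega=\{0,1,*\}$ in which the payoff is $1$ if $\omega\in\{a,*\}$ and $0$ otherwise. These are the agent's payoffs in the counterexample of [11], whose mechanism we adapt.

**Proposition 4.1.** *In $\Gamma$, for any $k$ better-reply rules with recall lengths at least $2$ and all large $T$, there is a blind Nature against which $\rho^j_T\ge1/(40k)$ for every $j$.*

*Proof.* Nature devotes $\lfloor T/k\rfloor$ consecutive periods to each agent. For an agent with recall $m$, put $h=\lfloor m/2\rfloor\ge m/3$. She plays $*^m$, followed by episodes that are $0^h1^h*^m$ or $1^h0^h*^m$ according to independent fair coins.

With probability $1/2$ the agent's first action in an episode is wrong. Say the episode is $0^h1^h*^m$ and he starts with action $1$. Before each of the next $2h-1$ periods we have $X(0)=1/m$ and $X(1)\le0$, so he plays $0$. As these $2h$ periods are forgotten, $mR(1)$ takes the values $1,2,\dots,h,h-1,\dots,0$, which sum to $h^2$. An episode lasts at most $2m$ periods, so its expected average regret is at least $h^2/(4m^2)\ge1/36$. □

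We now return to a single agent. Fix a regular rule and write $\rho_T(m)$ for its average regret with recall $m$. Call a set $[2^i,2^{i+1})$ an *octave*.

**Corollary 4.1.** *Let Nature be blind.*

(i) *For every $T$ and $\varepsilon\in(0,1)$, at most $C\varepsilon^{-1}\log(2/\varepsilon)$ octaves contain some $m\le T$ with $\rho_T(m)\ge\varepsilon$.*

(ii) *If the sequence of states is stationary, then $\lim_{m\to\infty}\limsup_{T\to\infty}\rho_T(m)=0$.*

*Proof.* (i) Choose one such $m$ from each of these octaves. Keep those with even $i$ or those with odd $i$, whichever are more numerous, and let $k$ be their number. They are $2$-separated. Since Nature is blind, the corresponding agents can play side by side without affecting one another. Theorem 4.1 gives $k\varepsilon\le C(1+\log k)$, and the bound follows.

(ii) The sequence $\varphi(n)=\mathbb E\,\psi(u((0,n]))$ is subadditive, so $\varphi(n)/n$ converges. By stationarity,

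$$\mathbb E\Psi(\ell)=\varphi(\lfloor\ell\rfloor)/\lfloor\ell\rfloor+O(1/\ell+\ell/T).$$

In Lemma 4.1 let $T\to\infty$, then $m\to\infty$, then $N\to\infty$. □

The bound in (i) does not depend on the horizon, and (ii) needs neither mixing nor ergodicity.

## 5. Many agents and different payoffs

Suppose now that agent $j$ has his own payoff function $u_j\colon A\times\Omega\to[0,1]$.

**Theorem 5.1.** *Let $\Omega=\{0,1\}$.*

(i) *Under the remaining assumptions of Theorem 4.1,*

$$\sum_{j=1}^k\rho^j_T\le C\,k^{1/3}\Big(1+\frac{\log k}{\log\Lambda}\Big)^{2/3}.$$

(ii) *For every $k\ge2$ there are $k$ regret-matching agents, with two actions and $k$-separated recall lengths, and a fixed sequence of $T\ge m_k$ states, such that $\sum_j\rho_T^j\ge k^{1/3}/6144$.*

*Proof.* Part (ii) is proved in Appendix A.2. For part (i), define for real $\theta$

$$H_\ell(\theta)=\frac1T\sum_{I\in\mathcal P_\ell}\Big|\int_I(\omega_{\lceil t\rceil}-\theta)\,dt\Big| .$$

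This function is convex and $1$-Lipschitz, and for $\theta\notin(0,1)$ it does not depend on $\ell$. As in (1), $H_{\ell'}\le H_\ell+\ell/\ell'$.

Form the same $s$ classes as in the proof of Theorem 4.1, and set aside the first and last member of each. For any other agent $j$, put $\ell_j=m_j/N^3$, $\ell_j'=Nm_j$ and

$$\delta_j=\max_{\theta\in[0,1]}\big(H_{\ell_j}(\theta)-H_{\ell'_j}(\theta)\big)\in[0,1].$$

Each difference $u_j(a,\omega)-u_j(b,\omega)$ is either constant or of the form $\alpha(\omega-\theta)$ with $|\alpha|\le2$. So Lemma 4.1 gives $\rho_T^j\le C(\mathbb E\delta_j+1/N)$.

We smooth $H_\ell$ by its Moreau envelope [7]:

$$M_\ell(z)=\min_\theta\big(H_\ell(\theta)+\tfrac12(\theta-z)^2\big),\qquad V(\ell)=\int_{-2}^3M_\ell(z)\,dz\in[0,15].$$

Both $M_\ell$ and $z^2/2-M_\ell$ are convex, and $V(\ell')\le V(\ell)+5\ell/\ell'$. Let $\Delta=M_{\ell_j}-M_{\ell'_j}$. It is nonnegative because $\mathcal P_{\ell_j}$ refines $\mathcal P_{\ell_j'}$.

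Let $\theta$ attain $\delta_j$, let $v$ be a subgradient of $H_{\ell_j}$ at $\theta$, and put $z_0=\theta+v\in[-1,2]$. The minimum defining $M_{\ell_j}(z_0)$ is attained at $\theta$, so $\Delta(z_0)\ge\delta_j$. Since $\Delta+z^2/2$ is convex,

$$\Delta(z_0+z)+\Delta(z_0-z)\ge2\delta_j-z^2 .$$

Integrating over $0\le z\le\sqrt{\delta_j}$ gives $V(\ell_j)-V(\ell'_j)\ge\delta_j^{3/2}$.

By telescoping, $\sum\delta_j^{3/2}\le15+5k/N\le20$ within each class. Hölder's inequality gives $\sum_j\delta_j\le(20s)^{2/3}k^{1/3}$. The agents set aside contribute at most $\min\{2s,k\}\le(2s)^{2/3}k^{1/3}$. □

## 6. A negative result

Corollary 4.1 might suggest that Nature must know the agent's recall in order to defeat him. In fact she needs neither this knowledge nor a long memory of her own. It is enough that she sees his last action.

Let $A=\Omega=\mathbb Z_4$. The payoff is $1$ if $a=\omega$, it is $0$ if $a=\omega+1$, and it is $1/2$ otherwise. Nature keeps her state until the agent guesses it: $\omega_{t+1}=\omega_t+1$ if $a_t=\omega_t$, and $\omega_{t+1}=\omega_t$ otherwise. If her aim is not to be guessed, this is a better-reply rule with recall $1$.

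**Theorem 6.1.** *Let $m>12$, and let the initial history end with $m$ periods of $(a,\omega)=(3,0)$. Against this Nature, every better-reply rule with recall $m$ has, with probability one, $\max_aR_t(a)\ge\frac1{12}-\frac1m$ for all $t\ge0$.*

*Proof.* Let phase $i$ consist of the periods $t>-m$ at which Nature has changed her state exactly $i$ times since period $-m+1$. We show by induction on $t$ that the agent has never played $\omega+1$ in these periods, and that each completed phase lasted at least $m/2$ periods.

Suppose this holds at $t$, and let period $t+1$ belong to phase $i$. The remembered periods then lie in phases $i-2$, $i-1$ and $i$. Let $n_j$ be the number of them in phase $j$, and let $\kappa\le2$ be the number of correct guesses among them. For $j\in\{i-2,\dots,i+1\}$,

$$2mX_t(j)=n_j-n_{j-1}-\kappa .$$

It follows that

$$3X_t(i-2)+2X_t(i-1)+X_t(i)=\frac{m-6\kappa}{2m},$$

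so $\max_aR_t(a)\ge\frac1{12}-\frac1m>0$.

Since $X_t(i+1)\le0$, the agent does not play $i+1$. If he plays $i$, ending the phase, then $n_i>n_{i-1}$. Either he remembers the whole of phase $i-1$, so that $n_{i-1}\ge m/2$, or $n_{i-1}+n_i=m$. In both cases $n_i>m/2$. □

This Nature lets the agent's own memory set her pace. Theorem 4.1 shows that she cannot do so for many agents with regular rules at once.

## 7. Concluding remarks

1. Condition (R3) cannot be dropped. If states $0$ and $1$ alternate in $\Gamma$, fictitious play with any odd recall earns nothing once its memory is full. With a random first state this environment is stationary. So Corollary 4.1(ii) fails for the rule used in [11] for i.i.d. environments.

   Theorem 4.1 also fails for exponential weights on a window, $p_{t+1}(a)\propto\exp(\sqrt m\,X_t(a))$. Repeat $0^h1^h$ with $h$ even, and take $m\equiv3h/2\pmod{2h}$. The excess of zeros in the window is then the negative of their excess in the next $h/2$ periods. If $h\to\infty$ and $m/h^2\to0$, the agent errs in a fraction $3/4-o(1)$ of the periods. One sequence thus inflicts regret at least $1/4-o(1)$ in arbitrarily many octaves.

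2. With different payoffs and more than two states, the total regret is at most $C\sqrt{|\Omega|k}$ when $\Lambda\ge k$. To see this, telescope $T^{-1}\sum_{I\in\mathcal P_\ell}|I|\,\|q_I\|_2^2$ in place of $V(\ell)$, where $q_I$ is the distribution of states in $I$. By the Cauchy–Schwarz inequality, its decrease from $\ell_j$ to $\ell'_j$ is at least the squared decrease of agent $j$'s $\Psi$, divided by $d^4|\Omega|$. We do not know the right exponent in this case.

3. Our bounds have the exact order when $\Lambda\ge k$. We do not know whether the logarithmic factors are needed when $\Lambda=2$. Also, our positive results concern averages over time, whereas the consistency criterion of [11] asks for small regret at every late date.

## Appendix A

### A.1. Proof of Lemma 4.1

Put $n=N^3$, $h=N^2$ and $\ell=m/n\ge N^2$. Call the pieces of $\mathcal P_\ell$ *blocks* and those of $\mathcal P_{Nm}$ *epochs*. Fix a realization of play and a complete epoch, and number its blocks $1,\dots,Nn$.

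Let $\bar u_i\in[0,1]^A$, $g_i$ and $\xi_i$ be the averages over block $i$ of $u(\cdot,\omega_t)$, of $u(a_t,\omega_t)$, and of $u(a_t,\omega_t)-u(p_t,\omega_t)$, respectively. The last terms are martingale differences bounded by $1$, so $\mathbb E|\xi_i|\le\ell^{-1/2}\le1/N$.

For $i\ge n$, let $W_i=\{i-n+1,\dots,i\}$ and

$$x_i(a)=\frac1n\sum_{j\in W_i}(\bar u_j(a)-g_j),\qquad r_i=\max_a x_i(a).$$

Thus $x_i$ is the linear interpolation of $X_t$, evaluated at the end of block $i$. Each coordinate of $X_t$ changes by at most $2/m$ per period, and $|r_i-r_{i-1}|\le2/n$.

Call a block $i>n$ *positive* if $r_{i-1}>N^{-2}$, *negative* if $r_{i-1}<-N^{-2}$, and *critical* otherwise. Positive and negative blocks are *noncritical*. Put $\pi_i=\sigma([x_{i-1}]^+)$.

Every mixed action used in a block $i>n$ is computed from a vector $X_t$ within $2/n<N^{-2}$ of $x_{i-1}$. In a negative block this mixed action equals $\pi_i=\sigma(0)$. In a positive block it is within $2/(cN)$ of $\pi_i$, by (R3).

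Label the actions $1,\dots,d$ in decreasing order of their total payoff in the epoch, and define

$$e_i=\sum_{a<b}[\bar u_i(b)-\bar u_i(a)]^+,\qquad f_i=e_i+|\xi_i|+\frac2{cN},\qquad F=\sum_i f_i .$$

Then

$$f_i\ge\frac1N,\qquad \bar u_i(b)\le\bar u_i(a)+f_i\ \ (a<b),\qquad |g_i-\pi_i\cdot\bar u_i|\le f_i\ \ (i\text{ noncritical}).\tag{A.1}$$

In particular $F\ge n$. We shall deduce from (A.1) that

$$\sum_{i>n}[r_{i-1}]^+\le CF.\tag{A.2}$$

This implies the lemma. In a block $i>n$ the largest regret is at most $[r_{i-1}]^++4/n$, and the first $n$ blocks contribute at most $n\ell$. So the total regret in the epoch is at most $C\ell F$. Since $|z|-z=2[-z]^+$,

$$2\sum_ie_i=\sum_i\psi(\bar u_i)-\psi\Big(\sum_i\bar u_i\Big).$$

Sum over the complete epochs, divide by $T$, and take expectations. An incomplete last epoch has length at most $Nm\le T/N$, and its contribution to $\Psi(\ell)-\Psi(Nm)$ is nonnegative.

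It remains to prove (A.2). Define

$$\lambda_i=\bar u_i(1)-g_i,\qquad y_i^a=\max_{b\le a}\big(\bar u_i(1)-\bar u_i(b)\big).$$

Then $0=y_i^1\le\dots\le y_i^d\le1$ and $y_i^a-f_i\le\bar u_i(1)-\bar u_i(a)\le y_i^a$. For a set $J$ of blocks, write $\lambda(J)$, $f(J)$ and $y^a(J)$ for the sums over $J$, and write $J-n$ for its shift by $n$ blocks into the past. We have

$$nx_i(1)=\lambda(W_i),\qquad nx_i(a)\le\lambda(W_i)-y^a(W_i)+f(W_i),\tag{A.3}$$

$$-2f_i\le\lambda_i\le\pi_i\cdot y_i+f_i\qquad(i\text{ noncritical}).\tag{A.4}$$

**Fact 1.** We may assume that $y_j^b\le f_j$ whenever $b$ maximizes $x_i$ and $i-n\le j\le i+1$.

*Proof.* If $b$ maximizes $x_i$, then (A.3) gives $y^b(W_i)\le f(W_i)$. Since $f(W_i)\ge2$, the interval $J=[i-n,i+1]\cap[1,Nn]$ satisfies $y^b(J)\le2f(J)$.

Let $S_b$ be the union of these intervals for a given $b$. A minimal subfamily with the same union covers each point at most twice, so $y^b(S_b)\le4F$. For every $b$ and every $j\in S_b$, add $y_j^b$ to $f_j$. This preserves (A.1), (A.3) and (A.4), and multiplies $F$ by at most $1+4d$. □

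Let $i>n$ and let $b$ maximize $x_i$. Then $r_i-r_{i-1}\le x_i(b)-x_{i-1}(b)$, so (A.1) and Fact 1 give

$$n(r_i-r_{i-1})\le\lambda_i-\lambda_{i-n}+f_i+f_{i-n}.\tag{A.5}$$

A negative sum of the $\lambda_i$ is a windfall: the agent has earned more than the best action of the epoch. The next fact says that few windfalls are forgotten during long noncritical stretches.

**Fact 2.** There are $\gamma_j\ge0$ with $\sum_j\gamma_j\le7F$ such that $-\lambda(J-n)\le\gamma(J)+2h$ for every interval $J$ of noncritical blocks.

*Proof.* Group the blocks into consecutive *segments* of $h$ blocks. Note that $h$ divides $n$, and that $f(I)\ge N$ for every segment $I$. Let $G(I)\in[0,h]$ be the maximum of $-\lambda(J)$ over subintervals $J\subset I$, including the empty one.

Call a segment *calm* if all its blocks are noncritical. For a calm segment, (A.4) gives $G(I)\le2f(I)$. We claim that every segment beyond block $n$ satisfies

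$$G(I)\le G(I-n)+5f(I)+f(I-n).$$

Take an interval $J\subset I$. If it has no critical block, then $-\lambda(J)\le2f(I)$. Otherwise let $s$ and $t$ be its first and last critical blocks, and put $J'=[s,t]$. Then $n(r_t-r_{s-1})\ge-2N-2\ge-3f(I)$. Summing (A.5) over $J'$ yields

$$-\lambda(J')\le G(I-n)+3f(I)+f(J')+f(I-n).$$

Also $-\lambda(J\setminus J')\le2f(J\setminus J')$ by (A.4). This proves the claim.

Consequently, for every segment beyond block $n$,

$$\mathbf 1\{I\text{ calm}\}\,G(I-n)\le G(I-n)-G(I)+5f(I)+f(I-n).$$

Summing over $I$ gives $\sum_{I\text{ calm}}G(I-n)\le n+6F\le7F$.

Put $\gamma_j=G(I-n)/h$ if $j$ lies in a calm segment $I$, and $\gamma_j=0$ otherwise. An interval of noncritical blocks consists of calm segments and at most $2h$ further blocks. Since $|\lambda_j|\le1$, the assertion follows. □

**Fact 3.** Let $i>(d+2)n$ be a positive block, and let $E_i$ be the sum of $f_j+\gamma_j$ over $i-(d+1)n<j\le i$. Then $nr_{i-1}\le CE_i$.

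*Proof.* Write $E=E_i$, and note that $E\ge h$. Let $s$ be the first block of the maximal interval of positive blocks that contains $i$. Put

$$K_a=\{j:\ s\le j\le i,\ j>i-an\},\qquad J_j=W_{j-1}\cap[s,i].$$

We first show that for all $j\in K_d$ and all $a$,

$$nx_{j-1}(a)\le\sum_{t\in J_j}(\pi_t\cdot y_t-y_t^a)+5E.\tag{A.6}$$

If $j-n\ge s$, then $J_j=W_{j-1}$, and (A.6) follows from (A.3) and (A.4).

If $j-n<s$, then $s-1>n$ and block $s-1$ is not positive. Hence $\lambda(W_{s-1})\le nr_{s-1}\le N+2\le h$. By Fact 2,

$$\lambda(W_{j-1})=\lambda(W_{s-1})+\lambda(J_j)-\lambda(J_j-n)\le\lambda(J_j)+\gamma(J_j)+3h .$$

Since $y^a(W_{j-1})\ge y^a(J_j)$, we again obtain (A.6) from (A.3) and (A.4).

Let $P_a=\sum_{j\in K_a}\pi_j(a)y_j^a$, the recent loss from playing action $a$. We bound it by downward induction on $a$. In a positive block $t$, (R2) puts probability at least $c$ on a maximizer $b$ of $x_{t-1}$, and $y_t^b\le f_t$ by Fact 1. Since $y_t^1\le\dots\le y_t^d$,

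$$\pi_t\cdot y_t\le f_t+(1-c)y_t^a+\sum_{b>a}\pi_t(b)y_t^b .$$

Suppose that $j\in K_a$ and $\pi_j(a)>0$. Then $x_{j-1}(a)>0$ by (R1), and $J_j\subset K_b$ for every $b>a$. So (A.6) gives

$$c\,y^a(J_j)\le6E+\sum_{b>a}P_b .$$

Split $K_a$ into at most $d$ intervals of length at most $n$. In each, take the last $j$ with $\pi_j(a)>0$, if there is one. All earlier members of that interval lie in $J_j$. Therefore

$$P_a\le d\Big(1+\frac1c\Big(6E+\sum_{b>a}P_b\Big)\Big),$$

and so $P_a\le CE$ for every $a$.

Finally apply (A.6) with $j=i$. Since $J_i\subset K_2$ and $y^1=0$, we get $nr_{i-1}\le\sum_{a\ge2}P_a+5E\le CE$. □

By Facts 2 and 3, the positive blocks $i>(d+2)n$ contribute at most $(C/n)(d+1)n\cdot8F$ to the sum in (A.2). The blocks $i\le(d+2)n$ contribute at most $(d+2)F$. Each remaining block contributes at most $N^{-2}\le f_i$. This proves (A.2) and the lemma. □

### A.2. Proof of Theorem 5.1(ii)

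Let $Q$ be the least even integer that is at least $k^{1/3}$, so that $Q\le2k^{1/3}$. Put $w=1/Q$ and $K=64kQ^2$.

*The agents.* We define a martingale $Z_k,Z_{k-1},\dots,Z_0$ on the grid $\{0,w,\dots,1\}$ by splitting one atom at a time, in the manner of Chacon and Walsh [2]. Start with $Z_k=1/2$. Let $\theta_j$ be an interior grid point that maximizes $\mu_j=\Pr[Z_j=\theta_j]$. If $Z_j=\theta_j$, let $Z_{j-1}=\theta_j\pm w$ with equal probabilities. Otherwise let $Z_{j-1}=Z_j$.

The variance of $Z_0$ is $w^2\sum_j\mu_j$. If it is at most $1/8$, then every $Z_j$ is interior with probability at least $1/2$, so every $\mu_j\ge w/2$. In either case,

$$w\sum_j\mu_j\ge\min\Big\{\frac1{8w},\frac{kw^2}2\Big\}\ge\frac{k^{1/3}}8.\tag{A.7}$$

Agent $j$ has a safe action S, which pays $\theta_j$, and a bet B, which pays $\omega$. He uses regret matching and plays S when he has no regrets. His recall is $m_j=K\ell_{j-1}$, where $\ell_0=Q$ and $\ell_j=6m_j$. The ratio of consecutive recall lengths is $6K\ge k$.

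*The states.* For each grid point $q$ we build a binary word $W_j(q)$ of length $\ell_j$ in which ones have frequency $q$. Let $W_0(q)$ be any such word. If $q\ne\theta_j$, let $W_j(q)$ consist of $6K$ copies of $W_{j-1}(q)$.

To build $W_j(\theta_j)$, write $m=m_j$ and $\ell=\ell_{j-1}$, and number the periods from $-3m+1$ to $3m$. Fill $(-3m,0]$ with copies of $W_{j-1}(\theta_j-w)$, and fill $(0,3m]$ with copies of $W_{j-1}(\theta_j+w)$. Put

$$t_1=\frac m2-2Q\ell,\qquad t_2=\frac m2+4Q\ell,\qquad t_3=\frac m2+6Q\ell .$$

Overwrite $(t_1,t_3]$ with ones, and restore the frequency by changing the required number of final ones of the word to zeros. These changes affect at most $8Q+8Q^2$ of the $3K$ copies in the second half, a fraction at most $1/(12k)$. The compensating changes all lie after period $m$.

Nature plays $W_k(1/2)$, so $T=6m_k$. By downward induction on $j$, intact copies of $W_j(q)$ cover a fraction at least $(1-\frac1{12k})^{k-j}\Pr[Z_j=q]$ of the sequence. In particular, intact copies of $W_j(\theta_j)$ cover a fraction at least $\mu_j/2$.

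**Fact 4.** In an intact copy of $W_j(\theta_j)$, whatever the earlier play, with probability at least $1/2$ agent $j$ has $R_t(\mathrm B)\ge w/8$ for all $3m/4<t\le m$.

*Proof.* Put $y_t=\omega_t-\theta_j$. Then $mX_t(\mathrm B)$ is the sum of $y$ over the remembered periods in which S was played. Likewise $-mX_t(\mathrm S)$ is its sum over those in which B was played.

For $-2m\le t\le0$ we have $X_t(\mathrm S)=X_t(\mathrm B)+w$. Hence

$$p_{t+1}(\mathrm B)=\frac{R_t(\mathrm B)}{2R_t(\mathrm B)+w}\le\frac12,$$

and this probability varies by at most $2/(Kw)<w/4$ over any $\ell$ consecutive periods of $(-2m,0]$. Over any such periods $y$ has mean $-w$.

By Kolmogorov's inequality, the partial sums of $(\mathbf 1\{a_t=\mathrm B\}-p_t(\mathrm B))y_t$ over $(-2m,0]$ all lie in $[-wm/8,wm/8]$ with probability at least $1-32/(w^2m)\ge1/2$. On that event, for $-m\le t\le0$,

$$X_t(\mathrm S)<\frac w2+\frac w4+\frac w4=w .$$

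So $X_t(\mathrm B)<0$, and S is played throughout $(-m,0]$. We remain on this event.

The sum of $y$ over $\tau$ consecutive unaltered periods is within $\ell$ of $-w\tau$ in the first half of the word, and within $\ell$ of $w\tau$ in the second half. Inductively, for $0\le t\le t_1$,

$$mX_t(\mathrm B)\le w(2t-m)+2\ell<0,$$

so S is played through period $t_1$.

Now let $t_2\le t\le m$, and suppose that B has been played throughout $(t_2,t]$. The periods in $(t_1,t_2]$ have $y\ge w$, so their contribution to $X_t(\mathrm B)$ is nonnegative. Since $\ell$ divides $t_1$,

$$mX_t(\mathrm B)\ge wt_1-w(m-t)-\ell=w\Big(t-\frac m2\Big)-3\ell>0 .$$

The sum of $y$ over $(t_2,t]$ is nonnegative: the terms in $(t_2,t_3]$ are positive and total at least $2\ell$, and any later terms total at least $-\ell$. Every other remembered play of B occurred in $(t_1,t_2]$, where $y>0$. Thus $X_t(\mathrm S)\le0$, and B is played in period $t+1$.

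By induction, the last display holds for all $t_2\le t\le m$. For $t>3m/4$ it gives $X_t(\mathrm B)\ge w/4-3/K\ge w/8$. □

The periods in Fact 4 make up $1/24$ of the word. Hence

$$\rho^j_T\ge\frac{\mu_j}2\cdot\frac12\cdot\frac1{24}\cdot\frac w8=\frac{w\mu_j}{768},$$

and (A.7) completes the proof. □

## References

[1] Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6**(1) 1–8.

[2] Chacon, R. V., J. B. Walsh. 1976. One-dimensional potential embedding. *Séminaire de Probabilités X*, Lecture Notes in Math. 511. Springer, 19–23.

[3] Drucker, A. 2013. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* **5**(3) Article 12.

[4] Hart, S., A. Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68**(5) 1127–1150.

[5] Hart, S., A. Mas-Colell. 2001. A general class of adaptive strategies. *J. Econom. Theory* **98**(1) 26–54.

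[6] Lehrer, E., E. Solan. 2009. Approachability with bounded memory. *Games Econom. Behav.* **66**(2) 995–1004.

[7] Moreau, J.-J. 1965. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** 273–299.

[8] Qiao, M., G. Valiant. 2019. A theory of selective prediction. *Proc. 32nd Conf. Learning Theory*.

[9] Qiao, M., G. Valiant. 2021. Exponential weights algorithms for selective learning. *Proc. 34th Conf. Learning Theory*. arXiv:2106.15662.

[10] Schneider, J., K. Vodrahalli. 2024. Online learning with bounded recall. *Proc. 41st Internat. Conf. Machine Learning*. arXiv:2205.14519.

[11] Zapechelnyuk, A. 2008. Better-reply dynamics with bounded recall. *Math. Oper. Res.* **33**(4) 869–879.
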